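# On linearly independent real eigenvectors of even order symmetric tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal A,\mathcal B$ be weakly symmetric real tensors of even order $m\ge4$ and dimension $n$, with $\mathcal B$ positive definite. Chang, Pearson and Zhang proved that $\mathcal A$ has at least $n$ pairs of real $\mathcal B$-eigenvectors. We show that the dimension $d$ spanned by the real eigenvectors satisfies $d(m-1)^{d-1}\ge n$, and that $d=n$ for generic symmetric $\mathcal A$. The logarithmic order is sharp: there are symmetric tensors whose Z-eigenvectors span at most $2\log_{m-1}n+C$ dimensions, with $C$ an absolute constant. For all even $m\ge4$ and $n\ge3$, we also disprove Qi's conjecture that a symmetric tensor has $n$ linearly independent H-eigenvectors.

*Keywords:* Higher order tensor; Real eigenvector; Linear independence; Critical point theory

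## 1. Introduction

Eigenvalues of higher order tensors were introduced by Qi [12] and Lim [9]. A real symmetric $n\times n$ matrix has $n$ real eigenvalues and $n$ linearly independent real eigenvectors, and Qi conjectured the same for the H-eigenpairs of a symmetric tensor of even order (see [12] and the introduction of [6]).

The counting part of the conjecture was settled by Chang, Pearson and Zhang [6, Theorem 3.6]. For weakly symmetric tensors $\mathcal A,\mathcal B$ with $\mathcal B$ positive definite, they obtained $n$ real eigenvalues, counted with multiplicity, and $n$ distinct pairs of real eigenvectors. The number $n$ cannot be raised. But distinct pairs may lie in one plane, so their theorem guarantees only two independent eigenvectors.

Later work concerns mainly the eigenvectors defined by the Euclidean sphere. Cartwright and Sturmfels [5] counted the complex ones, and Kozhasov [8] showed that all of them can be real. Maccioni [10] bounded the number of real ones from below for binary and ternary forms. Complex eigenvectors in special linear position are studied in [1,2,11]. The closest to our work is Beorchia, Galuppi and Venturello [2], who bound the number of eigenvectors in a linear subspace under finiteness assumptions. We know of no earlier estimate for the least dimension that the real eigenvectors can span.

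Our purpose is to determine the order of this least dimension $d(m,n)$, under the hypotheses of [6]. For every even $m\ge4$ we prove
$$1+\frac{\log n}{\log(2m-2)}\le d(m,n)\le\frac{2\log n}{\log(m-1)}+C,$$
where $C$ is an absolute constant. Moreover, $d(m,n)\sim\log n/\log m$ when both $m$ and $\log n/\log m$ tend to infinity.

Section 2 fixes the notation and recalls two classical tools. In Section 3 we strengthen the theorem of [6] by a lower bound on the span (Theorem 3.1), and we obtain $n$ independent eigenvectors in the generic case (Theorem 3.3). In Section 4 we construct tensors whose Z-eigenvectors have a span of logarithmic dimension (Theorem 4.1). This is the longest part of the paper. In Section 5 we return to H-eigenvectors and give an explicit counterexample to the independence part of Qi's conjecture (Theorem 5.1).

## 2. The eigenvalue problem

Throughout, $m\ge4$ is even and $n\ge2$. For a real tensor $\mathcal A=(A_{i_1\cdots i_m})$ of order $m$ and dimension $n$, put
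$$(\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m}A_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad f_{\mathcal A}(x)=(x,\mathcal Ax^{m-1}).$$

**Definition 2.1** ([6]). The tensor $\mathcal A$ is *weakly symmetric* if $\nabla f_{\mathcal A}(x)=m\mathcal Ax^{m-1}$ for all $x$. It is *positive definite* if $f_{\mathcal A}>0$ on $\mathbb R^n\setminus\{0\}$. A *real eigenpair* of $\mathcal A$ relative to $\mathcal B$ is a solution $(\lambda,x)\in\mathbb R\times(\mathbb R^n\setminus\{0\})$ of
$$(\mathcal A-\lambda\mathcal B)x^{m-1}=0.\tag{2.1}$$

Symmetric tensors are weakly symmetric, and each form of degree $m$ equals $f_{\mathcal A}$ for exactly one symmetric $\mathcal A$. We always assume that $\mathcal A,\mathcal B$ are weakly symmetric and that $\mathcal B$ is positive definite. The real unit eigenvectors are then the critical points of $f_{\mathcal A}/f_{\mathcal B}$ on $S^{n-1}$, and their eigenvalues are the critical values.

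**Example 2.2.** The choices $f_{\mathcal B}=\sum x_i^m$, $f_{\mathcal B}=|x|^m$ and $f_{\mathcal B}=(Dx,x)^{m/2}$, with $D$ a positive definite matrix, give the H-, Z- and D-eigenvectors respectively.

**Definition 2.3.** We write $d(\mathcal A,\mathcal B)$ for the dimension of the span of all real eigenvectors of (2.1). Its minimum over all pairs of order $m$ and dimension $n$ is $d(m,n)$.

The *genus* $\operatorname{gen}K$ of a nonempty closed set $K=-K\subset S^{n-1}$ is the least $i$ for which there is an odd continuous map $K\to S^{i-1}$. Set
$$\lambda_i=\inf_{\operatorname{gen}K\ge i}\ \max_K\frac{f_{\mathcal A}}{f_{\mathcal B}},\qquad 1\le i\le n.\tag{2.2}$$
We shall use the following results.

1. *The Ljusternik–Schnirelmann theorem* [13, Chapter 8]. If a number $\lambda$ occurs $\mu\ge1$ times among $\lambda_1,\dots,\lambda_n$, then the critical points with value $\lambda$ form a nonempty set of genus at least $\mu$.
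2. *Bézout's inequality* [7, Example 12.3.1]. Let $X$ be an irreducible complex projective variety and $L$ a linear subspace. The degrees of the irreducible components of $X\cap L$ have sum at most $\deg X$.

## 3. Real eigenvectors

**Theorem 3.1.** *Let $\mathcal A,\mathcal B$ be weakly symmetric of even order $m\ge4$ and dimension $n$, with $\mathcal B$ positive definite. Then the numbers (2.2) are real eigenvalues of (2.1). For every nonempty $I\subset\{1,\dots,n\}$, the real unit eigenvectors belonging to the $\lambda_i$, $i\in I$, form at least $|I|$ pairs, and the dimension $d$ of their span satisfies*
$$d(m-1)^{d-1}\ge|I|.$$

**Proof.** 1° Let $\lambda$ occur $\mu$ times among the $\lambda_i$, $i\in I$, and let $K_\lambda$ be its set of real unit eigenvectors. Then $\operatorname{gen}K_\lambda\ge\mu$.

The set $K_\lambda$ is compact and semialgebraic. Triangulate its image in projective space and lift the triangulation. Extending over one skeleton at a time, we obtain an odd map $K_\lambda\to S^{\dim K_\lambda}$. Hence $\dim K_\lambda\ge\mu-1$. In particular there are at least $|I|$ pairs, as in [6].

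2° Let $V$ be the span of these sets $K_\lambda$, and let $f,g$ be the restrictions of $f_{\mathcal A},f_{\mathcal B}$ to $V\cong\mathbb R^d$. Consider
$$\Sigma=\{([x],[a:b])\in\mathbb{CP}^{d-1}\times\mathbb{CP}^1:\ b\nabla f(x)=a\nabla g(x)\}.$$
The monomials of bidegree $(m-1,1)$ embed $\mathbb{CP}^{d-1}\times\mathbb{CP}^1$ as a variety of degree $d(m-1)^{d-1}$, and $\Sigma$ becomes a linear section of it.

3° The real points $([x],[\lambda:1])$, $x\in K_\lambda$, lie in $\Sigma$. Some irreducible component $\Sigma_\lambda$ of $\Sigma$ contains a nonempty subset of them of real dimension at least $\mu-1$. Therefore $\dim_{\mathbb C}\Sigma_\lambda\ge\mu-1$.

Since $g$ is positive definite, the Zariski open part of $\Sigma_\lambda$ where $b\,g(x)\ne0$ is nonempty. On this part Euler's identity gives $a/b=f/g$, and the equations of $\Sigma$ give $d(f/g)=0$. So $a/b$ is constant, and $\Sigma_\lambda\subset\mathbb{CP}^{d-1}\times\{[\lambda:1]\}$.

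4° It follows that distinct values $\lambda$ give distinct components. It also follows that, in the embedding of 2°,
$$\deg\Sigma_\lambda\ge(m-1)^{\dim\Sigma_\lambda}\ge(m-1)^{\mu-1}\ge\mu .$$
Summing over $\lambda$ and applying Bézout's inequality completes the proof. ∎

Take $I=\{1,\dots,n\}$ and note that $d\le2^{d-1}$. This gives the following.

**Corollary 3.2.** *For even $m\ge4$ we have $d(m,n)\ge1+\log n/\log(2m-2)$. For fixed $m$ and $n\to\infty$ we have $d(m,n)\ge(1-o(1))\log_{m-1}n$.*

For most tensors the conclusion is much stronger.

**Theorem 3.3.** *Fix a weakly symmetric positive definite $\mathcal B$ of even order $m\ge4$. For all symmetric $\mathcal A$ outside a semialgebraic set of positive codimension, any $n$ pairwise nonproportional real eigenvectors are linearly independent. In particular $d(\mathcal A,\mathcal B)=n$ for these $\mathcal A$.*

**Proof.** Write $f=f_{\mathcal A}$ and $g=f_{\mathcal B}$. If the assertion fails for $\mathcal A$, then $f/g$ has a minimal dependent set of critical points $p_0,\dots,p_r\in\mathbb{RP}^{n-1}$, with $2\le r\le n-1$. Such configurations depend on $r(n-1)$ parameters for $p_1,\dots,p_r$ and on $r-1$ further parameters for $p_0$. Each configuration imposes linear conditions on $f$. It suffices to show that their rank exceeds the number of parameters.

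Choose coordinates with $p_i=[e_i]$ for $i\ge1$ and $p_0=[e_1+\dots+e_r]$. The forms $x_i^{m-1}x_k$, with $i\le r$ and $k\ne i$, show that $p_1,\dots,p_r$ impose $r(n-1)$ independent conditions. We test the conditions at $p_0$ on forms that vanish, together with their gradients, at $p_1,\dots,p_r$.

If $r\ge3$, take $l(x)x_1^{m-3}x_2x_3$, where $l$ is any linear form vanishing at $p_0$. These give $n-1>r-1$ further conditions.

If $r=2$, the forms $x_kx_1^{m-2}x_2$ with $k>2$ give $n-2$ further conditions. The form $x_1^{m-2}x_2^2$ gives one more, making $n-1>1$, unless $p_0$ is a critical point of the restriction of $x_1^{m-2}x_2^2/g$ to the line $p_1p_2$. This restriction is not constant, so given $p_1,p_2$ there are only finitely many exceptional $p_0$. For these no further parameter is needed, and $n-2>0$ conditions suffice. ∎

## 4. Sharpness of the lower bound

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. For every even $m\ge4$ and every $n\ge2$, some symmetric tensor of order $m$ and dimension $n$ has all its Z-eigenvectors in a subspace of dimension at most*
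$$2\log_{m-1}n+C.$$
*If $m\ge6$, the same holds with the bound $\log_qn+C$, where $q$ is the largest odd integer not exceeding $m/2$.*

We shall perturb a quadratic form so that all its critical points on the sphere move into one plane. The perturbation has high degree, but it can be computed in logarithmically many steps. Each step is then traded for one or two new variables.

Three devices in the proof are classical. They are the Lyapunov–Schmidt reduction, the lowering of degrees by auxiliary variables (as in [3]), and the iteration of a polynomial to obtain exponentially many real zeros (as in [4]).

Let $E=V\oplus V^\perp$ be a Euclidean space with unit sphere $S(E)$. We write its points as $x=(y,z)$, with $y\in V$ and $z\in V^\perp$.

**Definition 4.2.** A $C^2$ function on $E$ or $S(E)$ is *adapted* if its first derivatives in the directions of $V^\perp$ vanish wherever $z=0$. A critical point of an adapted function on $S(E)$ is *good* if $z=0$ there and the Hessian is nondegenerate on $V^\perp$. An adapted function on $S(E)$ is *confined* if all its critical points are good.

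We use the same words on $\mathbb R\times S^2$. Its points are written $(t,\omega)$ with $\omega=(Y,Z)\in\mathbb R\times\mathbb R^2$, and $Z$ plays the role of $z$.

**Lemma 4.3.** *Let adapted functions $F_i$ converge to $F$ in $C^2$ near a good critical point $p$ of $F$. If $p_i\to p$ and $p_i$ is a critical point of $F_i$, then $p_i$ is good for large $i$. Consequently, having only good critical points in a given compact set is a $C^2$-open property of adapted functions.*

**Proof.** Use $\hat y=y/|y|$ and $z$ as local coordinates, or $t$ and $Z$ on $\mathbb R\times S^2$. Since $F_i$ is adapted,
$$0=\partial_zF_i(\hat y_i,z_i)=\Big(\int_0^1\partial_z^2F_i(\hat y_i,sz_i)\,ds\Big)z_i.$$
The matrix in parentheses tends to the invertible matrix $\partial_z^2F(p)$. Thus $z_i=0$ and $p_i$ is good for large $i$. The last assertion follows by compactness. ∎

**Definition 4.4.** Let $q\ge3$ be odd. A *$q$-program of length $\ell$* on $E$ is a list of functions, called *steps*,
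$$\varphi_j(x)=\frac{c_j(x,\varphi_1,\dots,\varphi_{j-1})}{D_j(x,\varphi_1,\dots,\varphi_{j-1})},\qquad 1\le j\le\ell .$$
Here $c_j$ is an odd polynomial of degree at most $q$, and $D_j$ is an everywhere positive even polynomial of degree at most $q-1$. An *output* is the restriction to $S(E)$ of $h(x,\varphi_1,\dots,\varphi_\ell)$, where $h$ is an even polynomial of degree at most $m$. We require that no monomial of $c_j$, $D_j$ or $h$ has degree exactly one in $z$.

Parity refers to all arguments jointly. The steps are thus smooth, odd and adapted.

**Lemma 4.5.** *Assume either $e=2$ and $q\le m-1$, or $e=1$ and $2q\le m$. Suppose that a $q$-program of length $\ell$ has a confined output. Then for every integer $a\ge e\ell$, some even polynomial of degree at most $m$ is confined on $S(E\oplus\mathbb R^a)$ with respect to $V\oplus\mathbb R^a$.*

**Proof.** 1° We begin with a reduction principle. For $v\in\mathbb R$ or $v\in\mathbb R^2$ with $|v|<1$, write the points of the enlarged sphere as $(\sqrt{1-|v|^2}\,\hat x,v)$, with $\hat x\in S(E)$. Let $K,h$ be smooth adapted functions on the enlarged sphere, and let $0<r<1$. Assume:

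- (a) for each $\hat x$, the function $K(\hat x,\cdot)$ has exactly one critical point $v_0(\hat x)$ in $|v|\le r$, this point is interior and nondegenerate, and $K(\hat x,v_0(\hat x))=0$;
- (b) all critical points of $K$ with $|v|\ge r$ are good;
- (c) the function $h(\hat x,v_0(\hat x))$ is confined on $S(E)$.

We claim that $K+\varepsilon h$ is confined for small $\varepsilon>0$.

By the implicit function theorem and compactness, $(K+\varepsilon h)(\hat x,\cdot)$ has a unique critical point $v_\varepsilon(\hat x)$ in $|v|\le r$, which is smooth in $(\varepsilon,\hat x)$. The critical value $R_\varepsilon(\hat x)$ is an adapted function. We have $R_0=0$ and $\partial_\varepsilon R_\varepsilon|_{\varepsilon=0}=h(\hat x,v_0(\hat x))$. So $R_\varepsilon/\varepsilon$ tends in $C^2$ to the function in (c), and $R_\varepsilon$ is confined by Lemma 4.3.

A critical point of $K+\varepsilon h$ with $|v|\le r$ lies over a critical point of $R_\varepsilon$, so it has $z=0$. The mixed derivatives in $z$ and $v$ vanish there by adaptedness. Hence the two functions have the same Hessian in $z$, and the point is good. The points with $|v|\ge r$ are covered by (b) and Lemma 4.3. This proves the claim.

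Taking $v\in\mathbb R$ and $K=v^2$, we can add one dimension to $V$ for any confined polynomial. It therefore suffices to remove the last step of a program at the cost of $e$ dimensions.

2° Let $c(x)$ and $D(x)$ be the numerator and denominator of $\varphi_\ell$, regarded as functions of $x$. Since $D$ is smooth and even, there is $\gamma>0$ such that $\gamma\|\nabla^2D\|\le1$ and $\gamma|\nabla D(x)|\le|x|$ on the unit ball. Let $v=(u,w)$ if $e=2$, and $v=w$ if $e=1$. Put
$$J=w|v|^2+\gamma(wD-\delta c),\qquad K_\delta=\begin{cases}uJ,&e=2,\\ J^2,&e=1.\end{cases}$$
Then $K_\delta$ is an even polynomial of degree at most $m$ in $x,v,\varphi_1,\dots,\varphi_{\ell-1}$, with no monomial linear in $z$.

First let $\delta=0$. Then $v=0$ is a nondegenerate critical point of each $K_0(\hat x,\cdot)$. Fix $r$ so that it is the only one in $|v|\le r$.

Where $v\ne0$, use $x$ and the direction of $v$ as coordinates, and let $\rho=1-|x|^2$. For $e=2$, with $\psi$ the polar angle of $v$, we have $K_0=\frac12\rho(\rho+\gamma D)\sin2\psi$. For $e=1$ we have $K_0=\rho(\rho+\gamma D)^2$. A critical point therefore satisfies, respectively,
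$$\cos 2\psi=0,\ \ (4\rho+2\gamma D)x=\gamma\rho\nabla D,\qquad\text{or}\qquad(3\rho+\gamma D)x=\gamma\rho\nabla D .$$
In both cases $x=0$. The Hessian in $x$ is then a nonzero multiple of $(4+2\gamma D)I-\gamma\nabla^2D$ or of $(3+\gamma D)I-\gamma\nabla^2D$. These matrices are definite, so the point is good.

3° For small $\delta>0$, condition (b) persists, and so do the uniqueness and nondegeneracy in (a). Set $u=0$ (if $e=2$) and $w=\delta\tilde w$. The equation $J=0$ becomes
$$\delta^2\tilde w^3+\gamma(\tilde wD-c)=0,$$
where $c,D$ are evaluated at $\sqrt{1-\delta^2\tilde w^2}\,\hat x$. By the implicit function theorem it has an adapted solution $\tilde w_\delta(\hat x)$, which tends to $\varphi_\ell$ in $C^2(S(E))$ as $\delta\to0$. At this solution $K_\delta=0$ and $dK_\delta=0$. So it is the point $v_0(\hat x)$, and (a) holds.

Let $h$ be the polynomial of the given output, and put $h_\delta=h(x,\varphi_1,\dots,\varphi_{\ell-1},w/\delta)$. On the graph of $v_0$ this function is adapted and tends to the given output in $C^2$. Hence (c) holds for small $\delta$.

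Fix such a $\delta$. By 1°, $K_\delta+\varepsilon h_\delta$ is a confined output of the program $\varphi_1,\dots,\varphi_{\ell-1}$ on $E\oplus\mathbb R^e$ for small $\varepsilon$. Induction on $\ell$ finishes the proof. ∎

Next we construct a local model that moves two pairs of critical points onto the set $Z=0$. On $\mathbb R\times S^2$ let
$$G_0(t,\omega)=(t-2\sqrt2\,Z_1^2Z_2)Y-2Z_1Z_2 .$$
This function is adapted. It is also *even*, that is, invariant under $(t,\omega)\mapsto(-t,-\omega)$.

**Lemma 4.6.** *There is a smooth even confined function $G$ on $\mathbb R\times S^2$ that equals $G_0$ outside a compact set.*

**Proof.** 1° The critical points of $G_0$ have $Y=0$. Put $t'=t-2\sqrt2Z_1^2Z_2$ and let $\psi$ be the polar angle of $Z$. Then $G_0=t'Y-(1-Y^2)\sin2\psi$. So there are exactly four critical points, all nondegenerate. They are
$$t=\pm1,\qquad Y=0,\qquad Z=(1,\pm1)/\sqrt2,$$
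with equal signs, and their negatives.

2° Choose a smooth even function $\alpha(t)$, nondecreasing in $|t|$, with $\alpha=0$ for $|t|\le2$ and $\alpha=\pi/2$ for $|t|\ge3$. The curve
$$\Gamma(t)=\Big(\sin\alpha,\ \frac{\cos\alpha}{\sqrt{1+t^2}}(1,t)\Big)$$
lies in the hemisphere $\Omega=\{Y+Z_1>0\}$, and $(\pm1,\Gamma(\pm1))$ are the two critical points displayed above. The function $k(t)=G_0(t,\Gamma(t))$ is odd, and
$$k(t)=(t-b(t))\sin\alpha-\frac{2t\cos^2\alpha}{1+t^2},\qquad b(t)=\frac{2\sqrt2\,t\cos^3\alpha}{(1+t^2)^{3/2}} .$$
On $[-2,2]$ it equals $-2t/(1+t^2)$. For $t\ge2$ we have $b<1$ and $b'\le0$, so
$$k'(t)\ge\sin\alpha+\frac{2(t^2-1)\cos^2\alpha}{(1+t^2)^2}>0 .$$
Thus $k'$ vanishes only at $\pm1$, and both zeros are simple.

3° Identify $\Omega$ with $\mathbb R^2$ by $\zeta=Z/(Y+Z_1)$. Then $\Gamma(t)=0$ for $|t|\ge3$. Let $\chi$ be a smooth compactly supported function equal to $1$ on a disc about $0$ that contains the curve. Let $\phi_t$ be the time-one map of the vector field $\zeta\mapsto\chi(\zeta)\Gamma(t)$. Then $\Phi_1(t,\zeta)=(t,\phi_t(\zeta))$ is a compactly supported diffeomorphism with $\Phi_1(t,0)=(t,\Gamma(t))$.

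Put $G_1=G_0\circ\Phi_1$, so that $G_1(t,0)=k(t)$. The vector $\partial_\zeta G_1(t,0)$ vanishes at $t=\pm1$ and for $|t|\ge3$. By 2° it equals $k'(t)\beta(t)$, with $\beta$ smooth and compactly supported. For small $\varepsilon>0$,
$$\Phi_2(t,\zeta)=\big(t-\chi(\zeta/\varepsilon)(\beta(t),\zeta),\ \zeta\big)$$
is a compactly supported diffeomorphism fixing the line $\zeta=0$. The function $G=G_1\circ\Phi_2$ satisfies $\partial_\zeta G(t,0)=0$.

Extend $G$ to $\mathbb R\times(-\Omega)$ by evenness, and by $G_0$ elsewhere. Its four critical points are nondegenerate and lie on $Z=0$. Since $G$ is adapted, its Hessian at these points is block diagonal in $(t,Z)$. So they are good. ∎

We now replace $G$ by a rational function. For $z=(z_1,\dots,z_N)\in(\mathbb R^2)^N$, let $P(z)\in\mathbb R^7$ list the sums $\sum_jz_{j1}^az_{j2}^b$ with $a+b\in\{2,3\}$. Let $Q=\sum_j|z_j|^2z_j$, which is a linear function of $P(z)$. For $v\in\mathbb R^4$ put
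$$W=\frac1{1+|v|^2},\qquad U=\frac{v_1}{1+|v|^2}.$$
Given a polynomial $\Pi$ in ten variables, define
$$\Theta(v,y_1,z)=-\sum_j\big(2\sqrt2\,y_1z_{j1}^2z_{j2}+2z_{j1}z_{j2}\big)+(y_1^2+|Q|^2)\,W\,\Pi(W,U,y_1,P(z)).\tag{4.1}$$
Finally let $\mu(\omega)=Y^4+|Z|^6$, which is positive on $S^2$.

**Lemma 4.7.** *There are $\theta_0\in(0,\pi/8)$ and a polynomial $\Pi$ with the following properties. Each monomial of $\Pi$ has even total degree in $U$, $y_1$ and the cubic sums. For $N=1$ and $0\le\theta\le\theta_0$, the function*
$$G^\theta(t,\omega)=tY+\Theta\Big(\Big(\frac{\mu(\omega)t}{\cos2\theta},0,0,0\Big),\ Y\cos\theta,\ Z\Big)$$
*is confined on $\mathbb R\times S^2$.*

**Proof.** 1° The function
$$\Psi(\tau,\omega)=\frac{1+\tau^2}{Y^2+|Z|^6}\,(G-G_0)\big(\tau/\mu(\omega),\omega\big)$$
is smooth, even, adapted and compactly supported. The map $\tau\mapsto(W,U)=(1,\tau)/(1+\tau^2)$ identifies $\mathbb R\cup\{\infty\}$ with a circle. So $\Psi$ is a smooth function on the product of this circle with $S^2$. Extend it radially in each factor and multiply by cutoffs in the two radii. We obtain a smooth function of $(W,U,Y,Z)\in\mathbb R^5$ with $\partial_Z\Psi=0$ on $Z=0$.

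Approximate it in $C^3$ on a large ball by a polynomial. Delete the terms linear in $Z$, whose sum is $C^2$-small. Then average over $(U,Y,Z)\mapsto-(U,Y,Z)$. Every monomial in $Z$ of degree at least two is a product of monomials of degrees two and three. Hence the result has the form $\Pi(W,U,Y,P(Z))$, with the required parity. It is as close to $\Psi$ as we wish in $C^2$ on the product of the circle and $S^2$.

2° With $\tau=\mu t$ we have $G^0-G=(Y^2+|Z|^6)W(\Pi-\Psi)$. Moreover, $G^\theta-G$ extends smoothly to the compact manifold $(\mathbb R\cup\{\infty\})\times S^2$ and depends smoothly on $\theta$. Choosing first $\Pi$ and then $\theta_0$, we can therefore make $G^\theta-G$ uniformly $C^2$-small on $\mathbb R\times S^2$.

For large $|t|$, the gradient of $G=G_0$ is bounded away from zero. Indeed $\partial_tG_0=Y$, while for $|Y|\le1/2$ the gradient in $\omega$ has length at least $|t|/2-O(1)$. So the critical points of $G^\theta$ stay in a fixed compact set. Since $G^\theta$ is adapted, Lemma 4.3 applies. ∎

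We fix $\Pi$ and $\theta_0$ from now on. They depend neither on $m$ nor on $n$. The next lemma places $N$ copies of the model along one circle.

**Lemma 4.8.** *There is an absolute integer constant $C_0$ with the following property. Let $q\ge3$ be odd, $M=q^s$, and $N\ge1$ with $2\pi N/M\le\theta_0$. Let $V=\mathbb R^2$ and $V^\perp=(\mathbb R^2)^N$. Then some $q$-program of length at most $s+C_0$ has a confined output.*

**Proof.** 1° *The function.* Write $y=r(\cos\theta,\sin\theta)$. For $1\le j\le N$ put
$$\theta_j=2\pi j/M,\qquad a_j=\tfrac12\sin2\theta_j,\qquad l_j(y)=y_2\cos\theta_j-y_1\sin\theta_j .$$
The $a_j$ are distinct and lie in $(0,1/2)$. The function $T(y)=r^5\sin(M\theta)/M$ is odd and of class $C^4$. Define
$$X=T+\Big(\sum_jl_j(y)|z_j|^2z_j,\ Q\Big),$$
$$\Lambda=T^2+\sum_jl_j(y)^2|z_j|^2+\sum_{i<j}(a_i-a_j)^2|z_i|^2|z_j|^2,$$
$$\Xi=(X,\ \Lambda^2y_1,\ \Lambda^2Q)\in\mathbb R^4,$$
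$$F_0=y_1y_2+\sum_ja_j|z_j|^2,\qquad F_\delta=F_0+\delta\,\Theta(\Xi/\delta,y_1,z).$$
The function $F_\delta$ is adapted. In 2°–4° we show that it is confined for small $\delta>0$. The constants in these three steps may depend on $M$ and $N$, but not on $\delta$.

Let
$$\Sigma_k=\{x\in S(E):\ l_k(y)=0,\ z_j=0\text{ for }j\ne k\}.$$
The zeros of $\Lambda$ on $S(E)$ are the points of the two-spheres $\Sigma_k$ and the points with $z=0$, $M\theta\in\pi\mathbb Z$. The map $\Xi$ vanishes on the whole ray through each of these zeros.

2° *Estimates.* From here on, $W$ and $\partial_v\Theta$ are evaluated at $v=\Xi/\delta$. By (4.1), on $S(E)$ we have
$$\nabla F_\delta=\nabla F_0+\partial_v\Theta\cdot\nabla\Xi+O(\delta),\qquad\partial_v\Theta=O\big((y_1^2+|Q|^2)W\big).\tag{4.2}$$
Also $\partial_{z_j}P$ and $\partial_{z_j}\Lambda$ are $O(|z_j|)$, while $\partial_{z_j}X$ and $\partial_{z_j}Q$ are $O(|z_j|^2)$. Therefore
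$$\partial_{z_j}F_\delta=2a_jz_j+O\big(|z_j|(\delta+|z_j|+W\Lambda)\big).\tag{4.3}$$

Suppose that, along a sequence $\delta\to0$, the function $F_\delta$ has a critical point $p_\delta$ that is not good. We may assume $p_\delta\to p$. Write $\nabla F_\delta(p_\delta)=2\lambda_\delta p_\delta$. We claim that along this sequence
$$\lambda_\delta\to F_0(p),\qquad W\Lambda\to0.\tag{4.4}$$

If $\Lambda(p)=0$, then the radial derivative of $\Xi$ vanishes at $p$, and (4.4) follows from (4.2).

If $\Lambda(p)>0$, then either $(y_1,Q)=0$ at $p$ or $\Xi(p)\ne0$. In both cases $\partial_v\Theta\to0$. So $p$ is an eigenvector of the quadratic form $F_0$, and $\lambda_\delta\to F_0(p)$. The unit eigenvectors with eigenvalue $a_j$ lie in $\Sigma_j$, where $\Lambda=0$. Hence $z(p)=0$ and $F_0(p)=\pm1/2$. Then $y_1(p)\ne0$, so $\Xi(p)\ne0$ and $W\to0$. This proves (4.4).

3° *The inactive blocks.* Let $j$ be an index with $z_j(p)=0$ and $a_j\ne F_0(p)$. By (4.3) and (4.4), at $p_\delta$ we have $(a_j-\lambda_\delta)z_j=o(|z_j|)$. Thus $z_j(p_\delta)=0$ for small $\delta$.

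If $z(p_\delta)=0$, the Hessian on $V^\perp$ is $\partial_z^2F_\delta-2\lambda_\delta I$. By (4.3) it is block diagonal, and its $j$th block is the invertible matrix $2(a_j-\lambda_\delta)I+o(1)$.

Suppose that $p$ lies in no $\Sigma_k$. Then $z(p)=0$, and either $F_0(p)=\pm1/2$ or $M\theta\in\pi\mathbb Z$. In the second case, $F_0(p)=a_j$ would require $\theta\equiv\theta_j$ or $\theta\equiv\pi/2-\theta_j$ modulo $\pi$. The former puts $p$ in $\Sigma_j$, and the latter is impossible because $M$ is odd. So the preceding argument applies to every $j$, and $p_\delta$ is good. This is a contradiction.

4° *The active block.* We are left with $p\in\Sigma_k$ for some $k$. Then $F_0(p)=a_k$. By 3°, $p_\delta$ lies in the three-sphere on which $z_j=0$ for all $j\ne k$. On this sphere use the coordinates $(\sigma,\omega)\in(-1,1)\times S^2$ given by
$$y=\sqrt{1-\sigma^2}\,Y(\cos\theta_k,\sin\theta_k)+\sigma(-\sin\theta_k,\cos\theta_k),\qquad z_k=\sqrt{1-\sigma^2}\,Z .$$
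Here $l_k(y)=\sigma$, and $\partial_\sigma T=Y^4$ at $\sigma=0$. With $\kappa=\cos2\theta_k$ we obtain
$$F_0=a_k+\kappa\sigma\sqrt{1-\sigma^2}\,Y-2a_k\sigma^2,\qquad\Xi=\sigma(\mu(\omega),0,0,0)+\sigma^2\Xi_1(\sigma,\omega),\tag{4.5}$$
where $\Xi_1$ is of class $C^2$. At $p_\delta$ we have $\sigma\to0$.

We claim that $\sigma/\delta$ stays bounded at $p_\delta$. Otherwise $|\sigma|/\delta\to\infty$ along a subsequence, so $W\to0$ and $\partial_v\Theta\to0$. Then $0=\partial_\sigma F_\delta=\kappa Y+o(1)$ gives $Y\to0$. We may therefore use $Y$ and the polar angle of $Z$ as coordinates on $S^2$. By (4.2) and (4.5),
$$\partial_YF_\delta=\kappa\sigma\sqrt{1-\sigma^2}+o(|\sigma|)+O(\delta)\ne0,$$
which is impossible at a critical point.

Now put $\sigma=\delta t/\kappa$. By (4.5), the adapted functions $(F_\delta-a_k)/\delta$ tend to $G^{\theta_k}$ in $C^2$ on compact subsets of $\mathbb R\times S^2$. In the coordinates $(t,\omega)$, a subsequence of the $p_\delta$ converges to a critical point of $G^{\theta_k}$. This point is good by Lemma 4.7. By Lemma 4.3, $z_k(p_\delta)=0$ and the $k$th block of the Hessian is invertible for small $\delta$. Together with 3°, this shows that $p_\delta$ is good, again a contradiction.

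Hence $F_\delta$ is confined for small $\delta$. We fix such a $\delta$.

5° *Computing $T$.* Let $\tau$ be the odd polynomial of degree $q$ with $\tau(\sin\theta)=\sin q\theta$. For $\eta>0$ put
$$b_0=y_2,\qquad b_{i+1}=\frac{r^q\,\tau(b_i/r)}{\eta+r^{q-1}}\quad(0\le i<s).$$
Only even powers of $r=|y|$ occur, so these are $s$ steps of a $q$-program.

Let $\varrho=r^{q-1}/(\eta+r^{q-1})$. Then $b_s/r$ is a polynomial in $\sin\theta$ and $\varrho$, with coefficients independent of $\eta$, and it equals $\sin M\theta$ when $\varrho=1$. As $\eta\to0$, we have $\varrho\to1$ smoothly on compact sets avoiding $y=0$. For $i\le2$, the derivatives of $\varrho$ of order $i$ are $O(r^{-i})$, uniformly in $\eta$. So the derivatives of $T_\eta=r^4b_s/M$ of order $i$ are uniformly $O(r^{5-i})$, and $T_\eta\to T$ in $C^2$ on the unit disc.

Replace $T$ by $T_\eta$ in 1°. For small $\eta$ the resulting function $F$ is still confined, by Lemma 4.3.

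6° *Counting the remaining steps.* Call $y_1,y_2$ and the steps already made *available*. A single step can do any of the following:

- form a linear combination of available functions;
- form a sum $\sum_jc_j(z_j)$ of cubic forms;
- multiply an available function by a quadratic form in $z$, or by a product of two available functions.

The function $X-T_\eta$ is a fixed polynomial in $y$ and six sums of cubic forms. The function $\Lambda$ is a fixed polynomial in $T_\eta^2$, $y_1^2$, $y_1y_2$, $y_2^2$ and six quadratic forms in $z$, because its last sum equals
$$\Big(\sum|z_j|^2\Big)\Big(\sum a_j^2|z_j|^2\Big)-\Big(\sum a_j|z_j|^2\Big)^2 .$$
So $\Xi$ is available after an absolutely bounded number of steps beyond $b_s$.

Next, $U=\delta X/(\delta^2+|\Xi|^2)$ takes one step. Multiplying an available function by $W=\delta^2/(\delta^2+|\Xi|^2)$ also takes one step. By the parity in Lemma 4.7, each monomial of $\Pi$ is a product of copies of $W$, quadratic forms in $z$, and pairs taken from $U$, $y_1$ and the cubic sums. Hence $y_1W\Pi$ and both components of $QW\Pi$ are available after a number of further steps that depends only on $\Pi$.

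By (4.1), $F$ is an even polynomial of degree four in $x$ and the steps, with no monomial linear in $z$. It is therefore an output. ∎

**Proof of Theorem 4.1.** For the first bound take $q=m-1$ and $e=2$. For the second take the stated $q$ and $e=1$. Put
$$s=\lceil\log_q(2\pi n/\theta_0)\rceil,\qquad\ell=s+C_0 .$$
Since $q\ge3$, we have $e\ell+3\le e\log_qn+C$ with $C$ absolute. If $n\le e\ell+3$, there is nothing to prove.

Otherwise write $n=2+2N+a$, with $N\ge1$ and $a\in\{e\ell,e\ell+1\}$. Lemmas 4.8 and 4.5 give an even polynomial of degree at most $m$ whose critical points on $S^{n-1}$ lie in a subspace of dimension $2+a\le e\ell+3$. Multiplying its monomials by powers of $|x|^2$ turns it into a form $f_{\mathcal A}$ of degree $m$ with the same values on the sphere. These critical points are exactly the unit Z-eigenvectors of $\mathcal A$. ∎

Combining Corollary 3.2 with Theorem 4.1, we obtain the following.

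**Corollary 4.9.** *For even $m\ge4$ and $n\ge2$, the ratio of $d(m,n)$ to $1+\log n/\log m$ lies between two positive absolute constants. It tends to $1$ when both $m$ and $\log n/\log m$ tend to infinity.*

**Remark 4.10.** By a linear change of variables, Theorem 4.1 also holds for D-eigenvectors, for every positive definite matrix $D$.

## 5. Further discussions

*1. Do the H-eigenvectors always span $\mathbb R^n$?*

Section 4 uses the Euclidean sphere, so it does not decide Qi's conjecture. An explicit example does.

**Theorem 5.1.** *For every even $m\ge4$ and $n\ge3$, there is a symmetric tensor of order $m$ and dimension $n$ whose H-eigenvectors span at most $n-\lfloor n/3\rfloor$ dimensions.*

**Proof.** 1° Let $n=3$, $q=m-1$ and $\varepsilon=2^{-m}q^{-2}$. In the scalar variables $x,y,z$, take
$$f=x^q(y+z)+\varepsilon x(y-z)^q .$$
With $t=y-z$ and $\nu=m\lambda$, the H-eigenvalue equations are
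$$qx^{q-1}(y+z)+\varepsilon t^q=\nu x^q,\qquad x^q+q\varepsilon xt^{q-1}=\nu y^q,\qquad x^q-q\varepsilon xt^{q-1}=\nu z^q .$$
We show that every real solution has $t=0$.

Suppose $t\ne0$. The first equation gives $x\ne0$, so we may take $x=1$. With $a=q\varepsilon t^{q-1}>0$, the system becomes
$$\nu=q(y+z)+\varepsilon t^q,\qquad\nu y^q=1+a,\qquad\nu z^q=1-a .$$
Thus $\nu\ne0$. After changing the signs of $\nu,y,z$ if necessary, we have $\nu>0$. Then $y>|z|$, so $0<t<2y$ and $y^q-z^q\ge ty^{q-1}/2$. Subtracting the last two equations gives
$$\nu y^{q-1}\le4q\varepsilon t^{q-2}\le4q\varepsilon(2y)^{q-2}.$$
Hence $\nu y\le2^qq\varepsilon=1/(2q)$.

If $z\ge0$, then $\nu\ge y$, so $(\nu y)^{(q+1)/2}\ge\nu y^q\ge1$. If $z<0$, then $a>1$, so $t>1$ and
$$\nu y\ge\varepsilon t^{q+1}/2=at^2/(2q)>1/(2q).$$
Both cases contradict $\nu y\le1/(2q)$.

2° For general $n$, add $\lfloor n/3\rfloor$ copies of $f$ in disjoint triples of variables. The H-eigenvalue equations separate, so every H-eigenvector satisfies $y=z$ in each triple. ∎

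For example, the quartic $x^3(y+z)+x(y-z)^3/144$ has exactly three H-eigenvectors up to scaling, namely $(0,1,1)$ and $(\pm6^{1/4},1,1)$. This is the number guaranteed by [6], and the three vectors are coplanar.

*2. What is left open?*

For fixed $m$ and large $n$, our bounds place $d(m,n)/\log_{m-1}n$ between $1-o(1)$ and $2+o(1)$. We have not found the exact constant. For H-eigenvectors alone, the least dimension of the span lies between the logarithmic bound of Theorem 3.1 and $\lceil2n/3\rceil$, and we do not know its order.
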